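# Learning Context Free Grammars with the Finite Context Property: A Short Proof for H. Leiß's Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** H. Leiß [7] repaired a learning algorithm of A. Clark and proved that, from an enumeration and membership queries, it identifies in the limit every non-empty language that has a binary grammar with the finite context property. We give a short proof of this theorem, with the algorithm and the hypothesis unchanged. The learner's grammar depends on the known subwords only through a finite table, so its limit can be found by inserting all subwords of the language at once. The same proof covers a version with polynomial update time.

## 1 Introduction

Distributional learning describes a syntactic category by the contexts in which its members can stand. Fix a language $L\subseteq\Sigma^*$ over a finite alphabet. A word $x$ *fits* a context $(u,v)\in\Sigma^*\times\Sigma^*$ if $uxv\in L$. For a word set $X$ and a context set $C$, put
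$$X^\triangleright=\{(u,v)\mid uXv\subseteq L\},\qquad C^\triangleleft=\{x\mid uxv\in L\text{ for all }(u,v)\in C\}.$$
If $C$ is finite, membership in $C^\triangleleft$ can be decided by queries to $L$. Finite context sets can therefore serve a learner as nonterminals.

Clark [3] proposed such a learner. It collects a set $K$ of subwords and a set $F$ of contexts, and takes as nonterminals the subsets of $F$ that are closed relative to $K$. Leiß [7] showed that this learner can converge to a wrong grammar. He changed its rules, added a test that must succeed before a new grammar is proposed, and proved the resulting algorithm correct ([7], Theorem 2). The content of that theorem is the behaviour of this particular algorithm, since with membership queries any context-free language can be identified by enumerating grammars [4].

The difficulty is that a larger $K$ changes the nonterminals as well as the rules, and that the test may fail after having succeeded. Leiß, building on Clark [2], compares two concept lattices, constructs finite sets of witnesses that make them almost agree, and transfers properties from one to the other. We know of no other proof of the theorem. Yoshinaka [8] has a simpler argument for a different learner, which has neither closed sets nor the test; see [6, 5] for its later development.

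Our proof rests on three observations:

1. For fixed $F$, the grammar and the test depend on $K$ only through a subset of the finite set $\mathcal P(F)^3$, and this subset grows with $K$. So nonterminals, rules and test all stabilize for one reason.
2. Their final values are those for the set $K$ of *all* subwords of $L$. For this $K$, success of the test and soundness of the grammar can be read off the definitions.
3. After a certain finite sample has been seen, the learner resets $F$ at most once.

No lattices, witness sets or transfer lemmas are needed, and the finite context property is used only for the third observation.

The remaining ingredients are known, and we prove them where they occur. Proposition 1 is standard. Proposition 2 and Lemma 3 follow Proposition 2 and Lemma 6 of [7], and the finite sample is that of its Lemma 3. The soundness induction in our Lemma 2 goes back to [3], and the remark that a non-empty context set is fitted only by subwords of $L$ is used in [7]. The table is in the spirit of Angluin's observation tables [1].

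## 2 Word sets and context sets

Let $\mathrm{Sub}(X)$ be the set of subwords of words in $X$, and let
$$\mathrm{Con}(X)=\{(u,v)\mid uxv\in X\text{ for some }x\in\Sigma^*\}.$$
Given a word set $K$ and a context set $F$, write
$$X^F=X^\triangleright\cap F,\qquad x^F=\{x\}^F,\qquad C^K=C^\triangleleft\cap K.$$
A set $C\subseteq F$ is *closed* if $C^{KF}=C$.

**Proposition 1.** *Let $X\subseteq K$ and $C\subseteq F$. Then $X^F$ is closed, $C^{KFK}=C^K$, and $C^{KF}$ is the least closed set containing $C$.*

*Proof.* By definition, both maps reverse inclusions, $X\subseteq X^{FK}$, and $C\subseteq C^{KF}$. Applying $\cdot^F$ to the first inclusion and putting $C=X^F$ in the second gives $X^{FKF}=X^F$. Symmetrically, $C^{KFK}=C^K$. So $C^{KF}$ is closed, and any closed $C'\supseteq C$ satisfies $C'=(C')^{KF}\supseteq C^{KF}$. ∎

### 2.1 The finite context property

As in [7], a *CNF-grammar* has rules $A\to BD$ and $A\to a$, where $A,B,D$ are nonterminals and $a\in\Sigma\cup\{\epsilon\}$. Let $L_A$ be the set of words derivable from $A$. A grammar for $L$ has the *finite context property* (FCP) if for each nonterminal $A$ there is a finite non-empty context set $C_A$ with $L_A^{\triangleright\triangleleft}=C_A^\triangleleft$. Then $L_A\subseteq C_A^\triangleleft$, and
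$$x\in C_A^\triangleleft\ \text{ and }\ uL_Av\subseteq L\quad\Longrightarrow\quad uxv\in L.\tag{1}$$
For the start symbol $S$, taking $u=v=\epsilon$ gives $C_S^\triangleleft=L$.

**Proposition 2.** *In a CNF-grammar for $L$ with the FCP, $a\in C_A^\triangleleft$ for each rule $A\to a$, and $C_B^\triangleleft C_D^\triangleleft\subseteq C_A^\triangleleft$ for each rule $A\to BD$.*

*Proof.* The first part holds since $L_A\subseteq C_A^\triangleleft$. For the second, let $(u,v)\in C_A$, $x\in C_B^\triangleleft$ and $y\in C_D^\triangleleft$. We have $uL_BL_Dv\subseteq uL_Av\subseteq L$. Now (1) for $B$ gives $uxL_Dv\subseteq L$, and (1) for $D$ gives $uxyv\in L$. ∎

## 3 The grammars $G(K,L,F)$

From now on, $F$ is finite and contains $(\epsilon,\epsilon)$, while $K$ contains $\Sigma\cup\{\epsilon\}$ and may be infinite. For $C_1,C_2\subseteq F$, put
$$C_1\circ^{KF}C_2=(C_1^KC_2^K)^F.$$

**Definition 1** (Leiß [7]). The nonterminals of $G(K,L,F)$ are the non-empty closed subsets of $F$. Its start symbol is $\{(\epsilon,\epsilon)\}^{KF}$, and its rules are
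$$C\to a\quad\text{if }a\in\Sigma\cup\{\epsilon\}\text{ and }C\subseteq a^F,\qquad\qquad C\to C_1C_2\quad\text{if }C\subseteq C_1\circ^{KF}C_2.$$
The operation $\circ^{KF}$ is *almost total* if $C_1\circ^{KF}C_2$ is empty or closed for all nonterminals $C_1,C_2$.

For finite $K$, finitely many membership queries suffice to build the grammar and to decide whether $\circ^{KF}$ is almost total.

### 3.1 Leiß's learning algorithm

The learner has a membership oracle for $L$ and reads an enumeration $w_0,w_1,\dots$ of $L$. Table 1 is the algorithm of Table 2 in [7], with names given to two of its actions.

> Start with $E_0=\emptyset$, $K_0=\Sigma\cup\{\epsilon\}$, $F_0=\{(\epsilon,\epsilon)\}$ and $G_0=G(K_0,L,F_0)$.
>
> In step $n=0,1,2,\dots$:
>
> 1. Put $E_{n+1}=E_n\cup\{w_n\}$ and $K_{n+1}=\mathrm{Sub}(E_{n+1})\cup K_0$.
> 2. *Test* whether $\circ^{K_{n+1}F_n}$ is almost total. If so, put $G_{n+1}=G(K_{n+1},L,F_n)$. Otherwise put $G_{n+1}=G_n$.
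> 3. If the test succeeded and $E_{n+1}\not\subseteq L(G_{n+1})$, *reset* the contexts: put $F_{n+1}=\mathrm{Con}(E_{n+1})$. Otherwise put $F_{n+1}=F_n$.

**Table 1.** The learning algorithm

A reset counts as such even if it happens to leave the context set unchanged.

### 3.2 Proving the algorithm correct

For fixed $F$, define the *table* of $K$ by
$$T(K)=\{(x^F,\,y^F,\,(xy)^F)\mid x,y\in K\}\ \subseteq\ \mathcal P(F)^3.$$

**Lemma 1.** *For fixed $L$ and $F$, the table $T(K)$ determines $G(K,L,F)$ and whether $\circ^{KF}$ is almost total.*

*Proof.* Definition 1 refers to $K$ only through the operations
$$\begin{aligned}
C^{KF}&=\bigcap\{U\mid (U,V,W)\in T(K),\ C\subseteq U\},\\
C_1\circ^{KF}C_2&=\bigcap\{W\mid (U,V,W)\in T(K),\ C_1\subseteq U,\ C_2\subseteq V\},
\end{aligned}$$
where an empty intersection means $F$. These equations hold because $C^K=\{x\in K\mid C\subseteq x^F\}$ and $X^F=\bigcap_{x\in X}x^F$. ∎

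The next two lemmas say what happens when there are enough words, and when there are enough contexts.

**Lemma 2.** *If $\mathrm{Sub}(L)\subseteq K$, then $\circ^{KF}$ is almost total and $L(G(K,L,F))\subseteq L$.*

*Proof.* Every word that fits some context lies in $K$. So if $(C_1^KC_2^K)^F$ is non-empty, then $C_1^KC_2^K\subseteq K$, and $(C_1^KC_2^K)^F$ is closed by Proposition 1.

For the same reason, $C^K=C^\triangleleft$ for all nonterminals $C$. The conditions on the rules thus read $a\in C^\triangleleft$ and $C_1^\triangleleft C_2^\triangleleft\subseteq C^\triangleleft$. By induction on derivations, $C$ derives only words of $C^\triangleleft$. The start symbol contains $(\epsilon,\epsilon)$, so it derives only words of $L$. ∎

**Lemma 3.** *Let $G$ be a CNF-grammar for $L$ with the FCP. If $F$ contains all its sets $C_A$ and $\circ^{KF}$ is almost total, then $L\subseteq L(G(K,L,F))$.*

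*Proof.* Each $\hat A:=C_A^{KF}$ is a nonterminal of $G(K,L,F)$ with $\hat A^K=C_A^K\subseteq C_A^\triangleleft$. By Proposition 2,
$$C_A\subseteq a^F\ \text{ for each rule }A\to a,\qquad C_A\subseteq\hat B\circ^{KF}\hat D\ \text{ for each rule }A\to BD.$$
Both right-hand sides are closed: the first because $a\in K$, the second because it is non-empty and $\circ^{KF}$ is almost total. Hence they contain $\hat A$, so $A\mapsto\hat A$ takes rules to rules. It also preserves the start symbol, as $C_S^\triangleleft=L=\{(\epsilon,\epsilon)\}^\triangleleft$. ∎

**Theorem 1** (Leiß [7], Theorem 2). *Let $L\neq\emptyset$ have a CNF-grammar with the FCP. For every enumeration of $L$, there is $m$ such that the grammars produced by Table 1 satisfy $L(G_m)=L$ and $G_n=G_m$ for all $n\ge m$.*

*Proof.* **Claim 1.** There are only finitely many resets.

Take a CNF-grammar for $L$ with the FCP, and delete the nonterminals that derive no word. This keeps the start symbol and the remaining sets $L_A$. Choose $x_A\in L_A$ for each $A$. The finitely many words $ux_Av$ with $(u,v)\in C_A$ belong to $L$, so they all lie in some $E_N$. A reset in a step $n\ge N$ therefore puts every $C_A$ into $F_{n+1}$. With this context set, every successful test yields a grammar that generates all of $L$, by Lemma 3. So there is no further reset.

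**Claim 2.** If there are only finitely many resets, then $G_n$ is eventually a fixed grammar for $L$.

Let $F$ be the final context set, $K=\bigcup_nK_n\supseteq\mathrm{Sub}(L)$, and $G_\infty=G(K,L,F)$. The tables $T(K_n)$ form an increasing chain whose union is the finite set $T(K)$. Hence $T(K_n)=T(K)$ for all large $n$. By Lemmas 1 and 2, for all large $n$ the test succeeds and $G_{n+1}=G_\infty$, and moreover $L(G_\infty)\subseteq L$. As the test succeeds and yet no reset occurs, $E_{n+1}\subseteq L(G_\infty)$ for all large $n$. Thus $L(G_\infty)=L$. ∎

### 3.3 Polynomial update time

Fix $f\ge1$. A grammar has the *$f$-FCP* if the sets $C_A$ can be chosen with at most $f$ elements. Following [7], let $G_f(K,L,F)$ be the restriction of $G(K,L,F)$ to the nonterminals in
$$V_f=\{C^{KF}\mid C\subseteq F,\ |C|\le f\}\setminus\{\emptyset\}.$$
The *bounded algorithm* is Table 1 with the grammars $G_f(K,L,F)$, and with the test that $C_1\circ^{KF}C_2$ is empty or closed for all $C_1,C_2\in V_f$.

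**Corollary 1.** *The bounded algorithm identifies in the limit every non-empty language that has a CNF-grammar with the $f$-FCP. For fixed $\Sigma$ and $f$, step $n$ takes time polynomial in $e=|E_{n+1}|$ and the maximal length $\ell$ of a word in $E_{n+1}$.*

*Proof.* Lemma 1 carries over because $\cdot^{KF}$ determines $V_f$. Lemma 2 carries over because the grammar is smaller and the test is weaker. In Lemma 3, all $\hat A$ lie in $V_f$, and the test is used only for their products. So the proof of Theorem 1 applies.

In step $n$, the sets $K=K_{n+1}$ and $F=F_n$ have $O(e(\ell+1)^2)$ elements, and at most $(|F|+1)^f$ sets $C$ are needed to list $V_f$. The grammar and the test are computed in polynomial time from the answers to the queries $uxyv$ with $(u,v)\in F$ and $x,y\in K$. The reset condition is decided by parsing $e$ words with a context-free grammar of polynomial size. ∎

The discussion after Theorem 2 in [7], as we read it, asks that non-empty products lie in $V_f$. We ask only that they be closed. The Appendix shows that the stricter test can block the learner forever. This does not affect Theorem 1.

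## 4 Conclusion

Leiß's algorithm is correct because it resets its contexts only finitely often, after which a finite table fills up and the learner behaves as if it knew all subwords of $L$.

As discussed in [7], Yoshinaka [8] simplifies the reasoning by admitting context sets that are not closed. This makes the generated language monotone in $F$ and antitone in $K$, at the price of redundant nonterminals. The proof above uses neither monotonicity property, and it does not refute incorrect rules one by one. It also contains a proof for grammars of Yoshinaka's kind. If Table 1 is run without the test, with all non-empty subsets of $F$ as nonterminals and with start symbol $\{(\epsilon,\epsilon)\}$, one puts $\hat A=C_A$ and deletes the statements about closed sets. Keeping the smaller grammars of closed sets thus costs only Proposition 1 and its uses in Lemmas 2 and 3.

## Appendix

*Example 1.* Let $f=1$, and suppose the bounded algorithm demands that all products of members of $V_1$ lie in $V_1\cup\{\emptyset\}$. The language $L=\{a^2,a^4\}$ over $\Sigma=\{a\}$ has the grammar
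$$A_0\to A_3A_1,\qquad A_1\to A_3A_2,\qquad A_2\to A_3A_3\mid\epsilon,\qquad A_3\to a$$
with start symbol $A_0$. Since $L_{A_i}=\{(a^i,\epsilon)\}^\triangleleft$, this grammar has the 1-FCP.

Let $w_0=a^4$. Then $K_n=K=\{\epsilon,a,a^2,a^3,a^4\}$ for all $n\ge1$. In step 0, the only nonterminal is $F_0$, and its product with itself is empty. The test succeeds, $G_1$ has no rules, and the contexts are reset to
$$F=\{(a^i,a^j)\mid i+j\le4\}.$$
For this $F$ and any $C\in V_1$, the set $C^K$ is one of
$$K,\quad\{a^2,a^4\},\quad\{a,a^3\},\quad\{\epsilon,a^2\},\quad\{a\},\quad\{\epsilon\}.$$
Take $D=\{(a^3,\epsilon)\}^{KF}\in V_1$, so that $D^K=\{a\}$. Then
$$D\circ^{KF}D=\{(a^i,a^j)\mid i+j\in\{0,2\}\},\qquad (D\circ^{KF}D)^K=\{a^2\}.$$
This product is closed and non-empty, but it is not in $V_1$. The stricter test therefore fails in step 1. As $K$ and $F$ stay the same, it fails in every later step, and the learner converges to $G_1$, which generates the empty language.
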